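\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Condition for the Convergence of the Iterates of Safeguarded Non-Monotone Line Searches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-monotone Armijo line searches whose initial trial steps lie in a compact subinterval of $(0,+\infty)$ and whose non-monotonicity is bounded by a non-increasing sequence $\{\nu_k\}$. For the gradient method on a real-analytic function in $\mathbb{R}^n$, we prove that bounded iterates converge if $\sum\nu_k<+\infty$, although their path may have infinite length. For bounded, uniformly positive definite scaling matrices whose increments are bounded by a non-increasing sequence $\{\mu_k\}$, the condition becomes $\sum(\nu_k+\mu_k\sqrt{\nu_k})<+\infty$. Whenever it fails, suitable trial steps and matrices give bounded non-convergent iterates on a polynomial. Another polynomial example shows that summability is not enough if $\{\nu_k\}$ is not monotone.
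\end{abstract}

\section{Introduction}

A standard way to relax the Armijo rule is to add a term $\nu_k\geq 0$ to its right-hand side. The usual requirement is $\sum\nu_k<+\infty$ \cite{LI,CRUZ,SAC}, under which an $\epsilon$-approximate critical point is found in $\mathcal{O}(\epsilon^{-2})$ iterations \cite{GS17}. Grapiglia and Sachs \cite{GS} extended the analysis to non-summable sequences and proposed a Metropolis-based rule with $\nu_k\leq\sigma(k+1)^{-\theta}$. Their bound for that rule was improved in \cite{AG}. For nonconvex functions, these results concern the gradients and do not say whether the iterates converge.

For monotone line searches on analytic functions, convergence of bounded iterates follows from the \L{}ojasiewicz inequality \cite{AMA,ABS}. This theory has recently been extended \cite{QP,QTPQ,KL,NEW} to the non-monotone rules of \cite{GRI} and \cite{ZHA}, in which the permitted increase is tied to earlier decreases. Additive errors are treated in \cite{LMQ,QMLM}. In the present setting, all these arguments work by showing that the path has finite length. But an additive term allows oscillations of size $\sqrt{\nu_k}$, even for $f(x)=x^2$. Hence no such argument can go beyond $\sum\sqrt{\nu_k}<+\infty$, which means $\theta>2$ for the Metropolis-based rule. For convex functions, the quasi-Fej\'er argument of \cite{BUR} needs only $\sum\nu_k<+\infty$. To our knowledge, no corresponding result is available for general analytic functions.

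Here we determine the exact condition. We assume that the initial trial steps are bounded above and away from zero, and that $\{\nu_k\}$ is non-increasing. The directions are $-M_k\nabla f(x_k)$, where the $M_k$ are bounded and uniformly positive definite, and $\|M_{k+1}-M_k\|\leq\mu_k$ with $\{\mu_k\}$ non-increasing. Then all bounded runs of all such methods, on all real-analytic functions in finite dimension, converge if and only if
\begin{equation}
\sum_{k=0}^{+\infty}\left(\nu_k+\mu_k\sqrt{\nu_k}\right)<+\infty.
\label{main}
\end{equation}
In particular, the classical summability condition is exact for gradient directions, and the threshold for the Metropolis-based rule is then $\theta>1$. The critical points may be non-isolated, degenerate or of saddle type. We also show that the monotonicity of $\{\nu_k\}$ cannot be dropped.

The proof attaches to each iterate a shadow point, obtained by a Newton step restricted to the large eigenvalues of the Hessian. For gradient directions, the shadow points satisfy a descent inequality in which $\nu_k$ is replaced by $\nu_k^2$. Their path has finite length even when the original path does not. It is known that oscillations across a nondegenerate manifold of minimizers cause only a second-order drift along it; see \cite{ALP}. The splitting into fast and slow variables also underlies the Lyapunov--Schmidt reduction \cite{CHI} and the ravines of \cite{DDJ}. Our construction uses these ideas but needs no manifold of critical points. Convergence without finite length was obtained by other means in \cite{LS}, for subgradient steps of order $1/k$.

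Section 2 bounds the displacement of the iterates near a critical point, and Section 3 deduces global convergence. Section 4 gives rates for the Metropolis-based rule. The counterexamples are in Section 5.

\section{Worst-Case Displacement Analysis}

Let $X$ be a real Hilbert space and let $f:X\to\mathbb{R}$. We write $g_k=\nabla f(x_k)$ and $\gamma_k=\|g_k\|$, and study the following version of the framework in \cite{SAC,GS}.

\medskip
\noindent\textbf{Algorithm 1. (Safeguarded Non-monotone Descent Algorithm)}\\[0.1cm]
\textbf{Step 0} Choose $x_0\in X$, $0<\alpha_{\min}\leq\alpha_{\max}$ and $\beta,\rho\in(0,1)$. Let $k:=0$.\\
\textbf{Step 1} Choose $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and a self-adjoint positive definite operator $M_k$. Let $d_k=-M_kg_k$.\\
\textbf{Step 2} For $l=0,1,\ldots$, choose $\nu_{k,l}\geq0$, and stop at the first $l=l_k$ with
\begin{equation}
f(x_k+\alpha_k\beta^ld_k)\leq f(x_k)+\rho\alpha_k\beta^l\langle g_k,d_k\rangle+\nu_{k,l}.
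\label{armijo}
\end{equation}
\textbf{Step 3} Let $t_k=\alpha_k\beta^{l_k}$ and $x_{k+1}=x_k+t_kd_k$. Increase $k$ by one and return to Step 1.

\begin{remark}
Step 1 admits constant trial steps, safeguarded Barzilai--Borwein steps, and the update $\alpha_{k+1}=t_k/\beta$ of \cite{GS} projected onto $[\alpha_{\min},\alpha_{\max}]$. No upper bound is imposed in \cite{GS}. Its role is explained in Remark \ref{rem:cap}.
\end{remark}

Our assumptions are the following.
\begin{itemize}
\item[\textbf{A1}] $f$ is twice Fr\'echet differentiable and $\nabla^2f$ is locally Lipschitz continuous.
\item[\textbf{A2}] At every critical point $z$, the range of $\nabla^2f(z)$ is closed, and there is a non-decreasing $\omega:[0,+\infty)\to[0,+\infty)$ with $\int_0^1ds/\omega(s)<+\infty$ such that
\[
\omega(|f(x)-f(z)|)\leq\|\nabla f(x)\|\quad\text{for all $x$ near $z$.}
\]
\item[\textbf{A3}] There are $c_1,c_2,c_3>0$ and a non-increasing sequence $\mu_k\geq0$ such that
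\[
c_1I\preceq M_k\preceq c_2I,\qquad\|M_{k+1}-M_k\|\leq\mu_k+c_3\|x_{k+1}-x_k\|.
\]
\item[\textbf{A4}] There is a non-increasing sequence $\nu_k>0$ with $\nu_{k,l}\leq\nu_k$ for all $k$ and $l$.
\end{itemize}

In $\mathbb{R}^n$, A2 holds for real-analytic functions, with $\omega(s)=cs^{\vartheta}$ and $\vartheta\in[1/2,1)$ \cite{LOJ}. It also holds for $C^1$ functions definable in an o-minimal structure \cite{KUR}. In a Hilbert space, it holds for analytic functions whose Hessians at critical points are Fredholm operators \cite{CHI}.

\begin{remark}
\label{rem:dir}
We may take $\mu_k=0$ if $M_k=I$, or if $M_k$ is a Lipschitz function of $x_k$ satisfying the bounds in A3. At the other extreme, suppose only that $\langle g_k,d_k\rangle\leq-c\gamma_k^2$ and $\|d_k\|\leq C\gamma_k$, as in \cite{GS}. For $g_k\neq0$ we have $d_k=-M_kg_k$ with
\[
M_k=I-\frac{g_k\otimes g_k}{\gamma_k^2}+\frac{d_k\otimes d_k}{|\langle g_k,d_k\rangle|}.
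\]
These operators are bounded and positive definite uniformly in $k$. Thus all gradient-related directions satisfy A3 with a constant sequence $\{\mu_k\}$.
\end{remark}

We start with a local form of the usual lower bound on the step size.

\begin{lemma}
\label{lem:step}
Suppose that A1, A3 and A4 hold. For each $z\in X$ there are $\delta,t_{\min}>0$ such that $x_k\in B(z,\delta)$ implies $t_k\geq t_{\min}$ and
\begin{equation}
f(x_{k+1})\leq f(x_k)-\kappa\gamma_k^2+\nu_k,\qquad\kappa=\rho c_1t_{\min}.
\label{decrease}
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta,L,G>0$ so that $\nabla f$ is $L$-Lipschitz and bounded by $G$ on $B(z,2\delta)$. By the descent lemma, every trial step not exceeding
\[
\bar t=\min\left\{\frac{\delta}{c_2G},\frac{2(1-\rho)c_1}{Lc_2^2}\right\}
\]
satisfies (\ref{armijo}). Take $t_{\min}=\min\{\alpha_{\min},\beta\bar t\}$.
\end{proof}

For the rest of this section, assume A1--A4 and fix a critical point $z$. The positive constants $c,C$, and those in $\mathcal{O}(\cdot)$, may change from line to line. They do not depend on $k$, or on $\delta$ once it is small. The next lemma is an application of Riesz projections \cite{KATO}.

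\begin{lemma}
\label{lem:op}
For $x$ near $z$ and $c_1I\preceq M\preceq c_2I$, there are operators $P(x,M)$ and $S(x,M)$, bounded and Lipschitz continuous in $(x,M)$, such that $T=\nabla^2f(x)M$ satisfies
\begin{equation}
P^2=P,\qquad TS=ST=I-P,\qquad\|TP\|\leq C\|x-z\|.
\label{ops}
\end{equation}
\end{lemma}

\begin{proof}
Let $H=\nabla^2f(z)$. Since its range is closed, there is $\lambda_*>0$ with $\|Hv\|\geq\lambda_*\operatorname{dist}(v,\ker H)$ for all $v$. The self-adjoint operator $Q=M^{1/2}HM^{1/2}$ then satisfies $\|Qv\|\geq c_1\lambda_*\operatorname{dist}(v,\ker Q)$. So its nonzero spectrum lies outside $(-c_1\lambda_*,c_1\lambda_*)$.

Since $HM=M^{-1/2}QM^{1/2}$, the resolvent of $HM$ is bounded, uniformly in $M$, on the circle $|\lambda|=c_1\lambda_*/2$. By a Neumann series, the same holds for $T$ when $x$ is near $z$. Integrating over this circle, define the real operators
\[
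P=\frac{1}{2\pi i}\oint(\lambda I-T)^{-1}d\lambda,\qquad
S=-\frac{1}{2\pi i}\oint(\lambda I-T)^{-1}\frac{d\lambda}{\lambda}.
\]
They are bounded, and Lipschitz continuous by the resolvent identity. The operator $P$ is a Riesz projection. The identity $T(\lambda I-T)^{-1}=\lambda(\lambda I-T)^{-1}-I$ gives $TS=ST=I-P$.

For $x=z$, the operator $M^{1/2}PM^{-1/2}$ is the orthogonal projection onto $\ker Q$, so $TP=0$. The last bound in (\ref{ops}) follows by Lipschitz continuity.
\end{proof}

Let $P_k,S_k,T_k$ be these operators at $(x_k,M_k)$. We define the \emph{shadow point} $y_k$, and two auxiliary quantities, by
\[
y_k=x_k-M_kS_kg_k,\qquad p_k=P_kg_k,\qquad e_k=\gamma_k(\gamma_k+\mu_k).
\]
They are used only in the analysis. Up to an error of size $e_k$, the shadow points follow a monotone gradient method, however large $\alpha_{\max}$ is.

\begin{lemma}
\label{lem:shadow}
Let $\delta$ be small. If $x_k\in B(z,\delta)$, then
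\begin{equation}
\|y_k-x_k\|\leq C\gamma_k,\qquad\nabla f(y_k)=p_k+\mathcal{O}(\gamma_k^2).
\label{sh1}
\end{equation}
If also $x_{k+1}\in B(z,\delta)$, then
\begin{gather}
y_{k+1}-y_k=-t_kM_kp_k+\mathcal{O}(e_k),\label{sh2}\\
-C(\|p_k\|^2+e_k^2)\leq f(y_{k+1})-f(y_k)\leq-c\|p_k\|^2+Ce_k^2.\label{sh3}
\end{gather}
The constants do not depend on $\{\mu_k\}$ or $\{\nu_k\}$.
\end{lemma}

\begin{proof}
The first bound in (\ref{sh1}) is clear. By A1, $\nabla f(y_k)=g_k-T_kS_kg_k+\mathcal{O}(\gamma_k^2)$, which gives the second.

Since $t_k\leq\alpha_{\max}$, we have
\[
\|x_{k+1}-x_k\|+\gamma_{k+1}\leq C\gamma_k,\qquad g_{k+1}-g_k=-t_kT_kg_k+\mathcal{O}(\gamma_k^2).
\]
By A3 and Lemma \ref{lem:op}, $\|M_{k+1}S_{k+1}-M_kS_k\|\leq C(\gamma_k+\mu_k)$. Therefore
\begin{align*}
y_{k+1}-y_k&=-t_kM_kg_k-M_kS_k(g_{k+1}-g_k)-(M_{k+1}S_{k+1}-M_kS_k)g_{k+1}\\
&=-t_kM_k(I-S_kT_k)g_k+\mathcal{O}(e_k),
\end{align*}
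which is (\ref{sh2}).

Put $D=y_{k+1}-y_k$. Since $p_k=P_kp_k$, (\ref{ops}) and (\ref{sh2}) give
\[
\nabla^2f(x_k)D=-t_kT_kP_kp_k+\mathcal{O}(e_k)=\mathcal{O}(\delta\|p_k\|+e_k).
\]
The segment $[y_k,y_{k+1}]$ lies within distance $C\gamma_k\leq C\delta$ of $x_k$. Hence
\begin{align*}
f(y_{k+1})-f(y_k)&=\langle\nabla f(y_k),D\rangle+\tfrac12\langle\nabla^2f(x_k)D,D\rangle+\mathcal{O}(\delta\|D\|^2)\\
&=-t_k\langle M_kp_k,p_k\rangle+\mathcal{O}\left(\delta\|p_k\|^2+\|p_k\|e_k+e_k^2\right).
\end{align*}
For small $\delta$, (\ref{sh3}) follows from $t_{\min}\leq t_k\leq\alpha_{\max}$ and Young's inequality.
\end{proof}

Next we use the line search to absorb the term $Ce_k^2$ in (\ref{sh3}). Define
\[
\epsilon_k=\nu_k+\mu_k\sqrt{\nu_k}.
\]

\begin{lemma}
\label{lem:lyap}
There is $q\in(0,1)$, independent of $\{\mu_k\}$ and $\{\nu_k\}$, with the following property. Suppose that $\mu_{k+1}\geq q\mu_k$ for all large $k$. Then there are $\delta,c,C>0$ and $k_0$ such that, to each $k\geq k_0$ with $x_k\in B(z,\delta)$, one can assign $\hat x_k\in X$, $a_k\geq0$ and $\Phi_k\in\mathbb{R}$ with
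\begin{equation}
\begin{gathered}
\|\hat x_k-x_k\|+a_k\leq C\gamma_k,\qquad\|\nabla f(\hat x_k)\|\leq Ca_k,\\
|\Phi_k-(f(\hat x_k)-f(z))|\leq Ca_k^2.
\end{gathered}
\label{ly1}
\end{equation}
If also $x_{k+1}\in B(z,\delta)$, they satisfy
\begin{equation}
\|\hat x_{k+1}-\hat x_k\|\leq Ca_k,\qquad\Phi_{k+1}\leq\Phi_k-ca_k^2+C\epsilon_k^2.
\label{ly2}
\end{equation}
If $\mu_k\to0$, one can take $\hat x_k=y_k$.
\end{lemma}

\begin{proof}
If $\inf_k\mu_k>0$, then $\nu_k\leq C\epsilon_k^2$. By (\ref{decrease}), we can take $\hat x_k=x_k$, $a_k=\gamma_k$ and $\Phi_k=f(x_k)-f(z)$.

Suppose now that $\mu_k\to0$. By the choice of $\delta$ and $k_0$, we can make $\gamma_k+\mu_k$ as small as we wish. Let $E_k=f(x_k)-f(y_k)$. By (\ref{sh1}),
\begin{equation}
|E_k|\leq C\gamma_k^2,\qquad|E_{k+1}|\leq C\gamma_k^2.
\label{Ebound}
\end{equation}
By (\ref{decrease}) and the lower bound in (\ref{sh3}), there is a constant $C_1$ such that
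\[
E_{k+1}-E_k\leq-\frac{\kappa}{2}\gamma_k^2+\nu_k+C_1\|p_k\|^2.
\]
Consider the increasing function $\psi_k(E)=E|E|+\mu_k^2E$. We claim that, for some $c_0>0$,
\begin{equation}
\psi_k(E_{k+1})-\psi_k(E_k)\leq-2c_0e_k^2+C\epsilon_k^2+C(\gamma_k+\mu_k)^2\|p_k\|^2.
\label{psi}
\end{equation}

Suppose first that $\nu_k+C_1\|p_k\|^2\leq\kappa\gamma_k^2/4$. Then $E_k-E_{k+1}\geq\kappa\gamma_k^2/4$. For $a\geq b$ we have $a|a|-b|b|\geq(a-b)^2/2$. So the left-hand side of (\ref{psi}) is at most
\[
-\frac{\kappa^2}{32}\gamma_k^4-\frac{\kappa}{4}\mu_k^2\gamma_k^2\leq-2c_0e_k^2.
\]
Otherwise, $\gamma_k\leq C\sqrt{\nu_k}$ or $\gamma_k\leq C\|p_k\|$. Hence $e_k\leq C\epsilon_k$ or $e_k\leq C(\gamma_k+\mu_k)\|p_k\|$. By (\ref{Ebound}), the left-hand side of (\ref{psi}) is at most $Ce_k^2$, and the claim again follows.

Moreover, (\ref{Ebound}) gives
\[
|\psi_{k+1}(E_{k+1})-\psi_k(E_{k+1})|\leq C(1-q^2)\mu_k^2\gamma_k^2\leq c_0e_k^2
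\]
if $q$ is close enough to $1$. None of these constants depends on $\{\mu_k\}$ or $\{\nu_k\}$. Define
\[
\hat x_k=y_k,\qquad a_k=\|p_k\|+e_k,\qquad\Phi_k=f(y_k)-f(z)+\Lambda\psi_k(E_k).
\]
The last two estimates and the upper bound in (\ref{sh3}) yield
\[
\Phi_{k+1}-\Phi_k\leq-\left(c-C\Lambda(\gamma_k+\mu_k)^2\right)\|p_k\|^2-(\Lambda c_0-C)e_k^2+C\Lambda\epsilon_k^2.
\]
First take $\Lambda$ large, and then $\delta$ small and $k_0$ large. This proves the second inequality in (\ref{ly2}). The other assertions follow from (\ref{sh1}), (\ref{sh2}) and (\ref{Ebound}).
\end{proof}

With $\omega$ from A2, let
\[
\tilde\omega(s)=\min\{\omega(s/2),\sqrt s\},\qquad\Omega(s)=\int_0^s\frac{d\tau}{\tilde\omega(\tau)}.
\]
Then $2\sqrt s\leq\Omega(s)<+\infty$, and $\Omega(s)\to0$ as $s\to0$. The following estimate does not require summability.

\begin{theorem}
\label{thm:disp}
In the setting of Lemma \ref{lem:lyap}, with $\delta$ small enough, suppose that $k_0\leq K<N$ and $x_K,\ldots,x_N\in B(z,\delta)$. Let
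\[
\Delta=\max_{K\leq k\leq N}\left(|f(x_k)-f(z)|+\gamma_k^2\right).
\]
Then, with $C$ independent of $K$ and $N$,
\begin{equation}
\|x_N-x_K\|\leq C\,\Omega(C\Delta)+C\sum_{k=K}^{N-1}\epsilon_k.
\label{disp}
\end{equation}
\end{theorem}

\begin{proof}
Let $s\in[\Phi_k-ca_k^2,\Phi_k]$, with $c$ from (\ref{ly2}). By (\ref{ly1}), either $|s|\leq2|f(\hat x_k)-f(z)|$ or $|s|\leq Ca_k^2$. Using A2 in the first case, we obtain $\tilde\omega(|s|)\leq Ca_k$ in both.

The function
\[
\varphi_k(s)=\int_0^s\frac{d\tau}{\tilde\omega(|\tau|)+\epsilon_k}
\]
is odd, increasing and $(1/\epsilon_k)$-Lipschitz. Thus (\ref{ly2}) gives
\[
\varphi_k(\Phi_{k+1})\leq\varphi_k(\Phi_k-ca_k^2)+C\epsilon_k\leq\varphi_k(\Phi_k)-\frac{ca_k^2}{Ca_k+\epsilon_k}+C\epsilon_k.
\]
Since $a^2/(a+\epsilon)\geq a-\epsilon$, it follows that
\begin{equation}
ca_k\leq\varphi_k(\Phi_k)-\varphi_k(\Phi_{k+1})+C\epsilon_k.
\label{onestep}
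\end{equation}
By (\ref{ly1}), $|\Phi_k|\leq\Delta':=C\Delta$ for $K\leq k\leq N$. Because $\{\epsilon_k\}$ is non-increasing,
\[
|\varphi_{k+1}(\Phi_{k+1})-\varphi_k(\Phi_{k+1})|\leq\varphi_{k+1}(\Delta')-\varphi_k(\Delta').
\]
Also $0\leq\varphi_k(\Delta')\leq\Omega(\Delta')$. Summing (\ref{onestep}), we therefore get
\[
c\sum_{k=K}^{N-1}a_k\leq3\Omega(\Delta')+C\sum_{k=K}^{N-1}\epsilon_k.
\]
Finally, $\|x_N-x_K\|\leq C(\gamma_K+\gamma_N)+C\sum_{k=K}^{N-1}a_k$, and $\gamma_K+\gamma_N\leq\Omega(\Delta)$.
\end{proof}

\section{Global Convergence Results}

Our main convergence theorem is a consequence of the displacement bound.

\begin{theorem}
\label{thm:conv}
Suppose that A1--A4 and (\ref{main}) hold. If the sequence $\{x_k\}$ generated by Algorithm 1 has a strong cluster point $z$, then $\nabla f(z)=0$ and $x_k\to z$.
\end{theorem}

\begin{proof}
By (\ref{armijo}), the numbers $F_k=f(x_k)+\sum_{j\geq k}\nu_j$ satisfy $F_{k+1}\leq F_k-\rho c_1t_k\gamma_k^2$, and a subsequence tends to $f(z)$. Hence $f(x_k)\to f(z)$ and $\sum t_k\gamma_k^2<+\infty$. By Lemma \ref{lem:step}, $\gamma_k\to0$ along the indices for which $x_k$ lies in a small ball around $z$. In particular, $\nabla f(z)=0$.

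Take $q$ from Lemma \ref{lem:lyap} and put $\tilde\mu_k=\max_{j\leq k}q^{k-j}\mu_j$. This sequence is non-increasing, with $\tilde\mu_k\geq\mu_k$ and $\tilde\mu_{k+1}\geq q\tilde\mu_k$. By A4,
\[
\sum_k\tilde\mu_k\sqrt{\nu_k}\leq\sum_j\mu_j\sum_{k\geq j}q^{k-j}\sqrt{\nu_k}\leq\frac{1}{1-q}\sum_j\mu_j\sqrt{\nu_j}<+\infty.
\]
We may therefore replace $\mu_k$ by $\tilde\mu_k$ and use Theorem \ref{thm:disp}.

Suppose that $x_k\not\to z$. Then there is $r\in(0,\delta/2)$ with $\|x_k-z\|>r$ for infinitely many $k$. Take a large $K$ with $\|x_K-z\|<r/2$, and let $N>K$ be the first index with $\|x_N-z\|>r$. For large $K$ we have $\|x_N-x_{N-1}\|\leq C\gamma_{N-1}<r$, so $x_K,\ldots,x_N\in B(z,\delta)$. The left-hand side of (\ref{disp}) exceeds $r/2$, while its right-hand side tends to zero as $K\to+\infty$. This is a contradiction.
\end{proof}

\begin{corollary}
\label{cor:finite}
Let $f:\mathbb{R}^n\to\mathbb{R}$ be real-analytic, or $C^3$ and definable in an o-minimal structure. Assume A4 and one of the following:
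\begin{itemize}
\item[(i)] $d_k=-g_k$ and $\sum\nu_k<+\infty$;
\item[(ii)] A3 holds, $\sum\mu_k^2<+\infty$ and $\sum\nu_k<+\infty$;
\item[(iii)] the directions are gradient-related and $\sum\sqrt{\nu_k}<+\infty$.
\end{itemize}
Then the iterates of Algorithm 1 converge to a critical point, or $\|x_k\|\to+\infty$.
\end{corollary}

\begin{proof}
Condition (\ref{main}) is immediate in case (i). It follows from the Cauchy--Schwarz inequality in case (ii) and from Remark \ref{rem:dir} in case (iii). Unless $\|x_k\|\to+\infty$, there is a cluster point.
\end{proof}

Case (iii) does not need shadow points and is close to the finite-length results cited in the Introduction. Cases (i) and (ii) are the new ones. Case (i) also has a consequence that involves no line search.

\begin{corollary}
\label{cor:free}
Let $f$ be as in Corollary \ref{cor:finite}, and let $x_{k+1}=x_k-t_k\nabla f(x_k)$ be bounded, with $0<\inf t_k\leq\sup t_k<+\infty$. If $\sum_k\sup_{j\geq k}\gamma_j^2<+\infty$, then $\{x_k\}$ converges. This applies when $\gamma_k=\mathcal{O}(k^{-a})$ for some $a>1/2$.
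\end{corollary}

\begin{proof}
Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the iterates. Then
\begin{equation}
f(x_{k+1})\leq f(x_k)-\rho t_k\gamma_k^2+\frac L2t_k^2\gamma_k^2.
\label{accept}
\end{equation}
So the sequence is a run of Algorithm 1 with $\alpha_k=t_k$ and $\nu_{k,l}=2^{-k}+C\sup_{j\geq k}\gamma_j^2$.
\end{proof}

\begin{remark}
\label{rem:cap}
The trial steps cannot be left unrestricted. Let $f(x)=(x^2-1)^2$ and $x_k=(-1)^k(1+\eta\nu_k)$, with $\eta>0$ small and any $\{\nu_k\}$ as in A4. Each step is a positive multiple of $-g_k$ and does not increase $f$. Also $\gamma_k|x_{k+1}-x_k|\leq C\eta\nu_k\leq\nu_k$. Thus every step passes the test (\ref{armijo}) with $\nu_{k,l}=\nu_k$, but the iterates do not converge.
\end{remark}

\section{The Metropolis-Based Non-Monotone Rule}

For $\sigma,\theta>0$, the rule proposed in \cite{GS} is
\begin{equation}
\nu_{k,l}=\sigma\exp\left(-\max\left\{\theta,f(x_k+\alpha_k\beta^ld_k)-f(x_k)\right\}\ln(k+1)\right).
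\label{metro}
\end{equation}
Both this rule and its modification in \cite{AG} satisfy A4 with $\nu_k=\sigma(k+1)^{-\theta}$. To obtain rates, we need a two-sided variant of Chung's lemma \cite{CHU}.

\begin{lemma}
\label{lem:chung}
Let $r\geq1$, $b>0$ and $b(r-1)\leq1$. If $u_k\to0$ and $u_{k+1}\leq u_k-c|u_k|^r+Ck^{-br}$ for all large $k$, then $|u_k|=\mathcal{O}(k^{-b})$.
\end{lemma}

\begin{proof}
If $u_k<-(C/c)^{1/r}k^{-b}$ for some large $k$, then induction shows that $u_j\leq u_k<0$ for all $j\geq k$. This contradicts $u_j\to0$ and proves the lower bound.

For the upper bound, choose $k_1$ large and then $B$ large, with $u_{k_1}\leq Bk_1^{-b}$. Suppose that $k\geq k_1$ and $u_k\leq Bk^{-b}$. If $u_k\leq Bk^{-b}/2$, then $u_{k+1}\leq(B/2+C)k^{-b}\leq B(k+1)^{-b}$. Otherwise,
\[
u_{k+1}\leq Bk^{-b}-\frac c2(B/2)^rk^{-br}\leq Bk^{-b}-bBk^{-b-1}\leq B(k+1)^{-b}.
\]
The middle inequality uses the size of $B$ if $r>1$, and the size of $k_1$ if $r=1$.
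\end{proof}

\begin{theorem}
\label{thm:rate}
Suppose that A1--A4 hold with $\nu_k=\sigma(k+1)^{-\theta}$, $\theta>1$ and $\mu_k=\mathcal{O}(k^{-\theta/2})$. If $z$ is a strong cluster point of $\{x_k\}$, then $x_k\to z$. Suppose also that A2 holds at $z$ with $\omega(s)=cs^{\vartheta}$, $\vartheta\in[1/2,1)$, and put
\[
b=\min\left\{2\theta-1,\frac{1}{2\vartheta-1}\right\}>1,
\]
where $1/0=+\infty$. Then, with constants depending on the run,
\begin{align*}
\|x_k-z\|&=\mathcal{O}\left(k^{-(b-1)/2}+k^{-\theta/2}\right),\\
|f(x_k)-f(z)|+\|\nabla f(x_k)\|^2&=\mathcal{O}\left(k^{-\min\{\theta,b\}}\right).
\end{align*}
\end{theorem}

\begin{proof}
Enlarge $\mu_k$ to $C(k+1)^{-\theta/2}$. Then $\epsilon_k=\mathcal{O}(k^{-\theta})$, and Theorem \ref{thm:conv} gives $x_k\to z$. Lemma \ref{lem:lyap} applies for all large $k$, with $\hat x_k=y_k$.

By (\ref{ly1}) and A2, we have $\Phi_k\to0$ and $|\Phi_k|^{\vartheta}\leq Ca_k$. Hence
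\[
\Phi_{k+1}\leq\Phi_k-c|\Phi_k|^{2\vartheta}+Ck^{-2\theta}.
\]
Since $2\vartheta b\leq b+1\leq2\theta$, Lemma \ref{lem:chung} gives $|\Phi_k|=\mathcal{O}(k^{-b})$. Summing (\ref{ly2}) and then using the Cauchy--Schwarz inequality, we obtain
\[
\sum_{j=k}^{2k-1}a_j^2=\mathcal{O}(k^{-b}),\qquad\sum_{j=k}^{2k-1}a_j=\mathcal{O}(k^{-(b-1)/2}).
\]
Summation over dyadic blocks gives $\|y_k-z\|=\mathcal{O}(k^{-(b-1)/2})$, and (\ref{ly1}) gives $|f(y_k)-f(z)|=\mathcal{O}(k^{-b})$.

Let $b'=\min\{\theta,b\}$. By (\ref{decrease}), the difference $E_k=f(x_k)-f(y_k)$ satisfies
\[
E_{k+1}\leq E_k-\kappa\gamma_k^2+Ck^{-b'}.
\]
As $|E_k|\leq C\gamma_k^2$, Lemma \ref{lem:chung} with $r=1$ gives $|E_k|=\mathcal{O}(k^{-b'})$. The last display then gives $\gamma_k^2=\mathcal{O}(k^{-b'})$. Both estimates follow, since $\|x_k-y_k\|\leq C\gamma_k$.
\end{proof}

\section{Examples of Non-Convergence}

We now show that (\ref{main}) is necessary and that the monotonicity in A4 cannot be removed. The examples are worst-case runs in which we select the trial steps from $[1/5,10^6]$. The first trial is always accepted, and $\beta,\rho\in(0,1)$ are arbitrary.

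The gradient examples share one construction. Let $h$ be a polynomial on $\mathbb{R}^d$, and let $w_1,\ldots,w_m\in\mathbb{R}^d$ be unit vectors, with $m\leq4$. Define
\begin{equation}
f(u,v)=h(u)+\frac12\sum_{i=1}^m\lambda_i(u)v_i^2,\qquad\lambda_i(u)=i-\langle w_i,u\rangle.
\label{model}
\end{equation}
A gradient step of size $t$ is
\[
u^+=u-t\nabla h(u)+\frac t2\sum_{i=1}^mv_i^2w_i,\qquad v_i^+=(1-t\lambda_i(u))v_i.
\]
Thus the \emph{mode} $v_i$ moves $u$ in the direction $w_i$.

We group the iterations into \emph{rounds} of $m+1$ steps. At the start of round $j\geq0$ we choose \emph{targets} $\tau_{i,j}>0$. For $i\leq m$, step $i$ of the round has size
\[
t=\frac{1-\chi}{\lambda_i(u)},\qquad\chi=\min\left\{\frac1{20},\frac{\sqrt{\tau_{i,j}}}{|v_i|}\right\}.
\]
The last step has size $10^6$. Let $V_{i,j}$ be the value of $v_i^2$ just after step $i$ of round $j$, and let $V_{i,-1}>0$ be its initial value.

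\begin{lemma}
\label{lem:modes}
As long as $|\langle w_i,u\rangle|\leq1/4$ for all $i$, the step sizes lie in $[1/5,10^6]$, and:
\begin{itemize}
\item[(i)] $0<V_{i,j}\leq\tau_{i,j}$, and $V_{i,j}\geq\min\{\tau_{i,j},4V_{i,j-1}\}$ for $j\geq1$;
\item[(ii)] during round $j$, $v_i^2\leq C(V_{i,j-1}+V_{i,j})$ with an absolute constant $C$;
\item[(iii)] in round $j$, mode $i$ moves $u$ by at least $V_{i,j}/10$ in the direction $w_i$.
\end{itemize}
\end{lemma}

\begin{proof}
The $\lambda_i$ lie in $[3/4,17/4]$ and are at least $1/2$ apart. This gives the range of the step sizes. Step $i$ multiplies $v_i$ by $\chi$. For $i'\neq i$, it multiplies $|v_{i'}|$ by
\[
|\lambda_i-\lambda_{i'}+\chi\lambda_{i'}|/\lambda_i\in[1/20,5].
\]
The last step multiplies every $|v_i|$ by a factor between $2\cdot20^4$ and $5\cdot10^6$. This proves (ii). It also shows that $|v_i|\geq40\sqrt{V_{i,j-1}}$ just before step $i$ of round $j\geq1$, which gives (i). The step following step $i$ already produces the displacement in (iii).
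\end{proof}

\begin{theorem}
\label{thm:sharp}
Let $\nu_k>0$ and $\mu_k\geq0$ be non-increasing sequences that violate (\ref{main}). Then there are a polynomial of degree at most three, in at most three variables, and a bounded non-convergent run of Algorithm 1 that satisfies A1--A4 with $\nu_{k,l}=\nu_k$. If $\sum\nu_k=+\infty$, one can take $d_k=-g_k$ and have $\gamma_k^2=\mathcal{O}(\nu_k)$.
\end{theorem}

\begin{proof}
Suppose first that $\sum\nu_k=+\infty$. In (\ref{model}) take $d=1$, $m=2$, $h=0$, $w_1=1$ and $w_2=-1$, so that
\[
f(u,v)=\tfrac12(1-u)v_1^2+\tfrac12(2+u)v_2^2.
\]
Start from $u=0$ and $v_1^2=v_2^2=\eta\nu_3$, where $\eta>0$ is small. In round $j$, one mode is active, with target $\eta\nu_{3j+6}$. The other has target $2^{-j}\eta\nu_{3j+6}$. Mode 1 is active until a round ends with $u\geq1/8$. Then mode 2 is active until a round ends with $u\leq-1/8$, and these two phases alternate.

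By Lemma \ref{lem:modes}, $\|v\|^2\leq C\eta\nu_{3j+3}$ throughout round $j$. A single round moves $u$ by at most $C\eta\nu_0$, and so does the inactive mode during an entire phase. For small $\eta$, the bound $|u|\leq1/4$ is therefore preserved. Moreover $\gamma_k^2\leq C\eta\nu_k$, so all steps are accepted by (\ref{accept}).

If a phase never ended, its active mode would reach its target after finitely many rounds and then stay on it, by Lemma \ref{lem:modes}(i). Since $\sum_j\nu_{3j+6}=+\infty$, Lemma \ref{lem:modes}(iii) would force $u$ past the prescribed level. Hence every phase ends, and $u$ does not converge.

Suppose now that $\sum\mu_k\sqrt{\nu_k}=+\infty$. On $\mathbb{R}^2$, take $f(u,v)=v^2/2$, $0<\eta\leq\frac12\min\{1,1/\mu_0\}$ and
\[
M_k=\begin{pmatrix}1&m_k\\m_k&1\end{pmatrix},\qquad|m_k|=\eta\mu_k,\qquad\alpha_k=1+\sqrt{\nu_{k+1}/\nu_k}.
\]
Then A3 holds. Starting from $(0,\eta\sqrt{\nu_0})$, the steps $\alpha_k$ give
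\[
v_k=(-1)^k\eta\sqrt{\nu_k},\qquad u_{k+1}=u_k-\alpha_km_kv_k.
\]
They are accepted because $f$ does not increase and $\rho\alpha_kv_k^2\leq\nu_k$. The lengths $|u_{k+1}-u_k|$ are bounded and not summable. So we can choose the signs of $m_k$ to make $u_k$ cross $[0,1]$ infinitely often while remaining bounded.
\end{proof}

\begin{corollary}
Consider Algorithm 1 with rule (\ref{metro}) and $[\alpha_{\min},\alpha_{\max}]\supseteq[1/5,10^6]$. With $d_k=-g_k$, all bounded runs on all real-analytic functions in finite dimension converge if and only if $\theta>1$. With arbitrary gradient-related directions, this holds if and only if $\theta>2$.
\end{corollary}

\begin{proof}
Sufficiency follows from Corollary \ref{cor:finite}. For necessity, apply Theorem \ref{thm:sharp} with $\nu_k=\sigma(k+1)^{-\theta}$, and with $\mu_k=0$ or $\mu_k=1$. For small $\eta$, no step of those runs increases $f$ by more than $\theta$. Hence (\ref{metro}) gives $\nu_{k,0}=\nu_k$.
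\end{proof}

Our last example has a summable sequence that comes in short bursts. The objective has two very close valleys that slope in opposite directions. Passing from one to the other is cheap, and it keeps the iterates in a region where a third coordinate drifts.

\begin{theorem}
\label{thm:burst}
There are a polynomial in seven variables, a summable sequence $\nu_k>0$, and a bounded non-convergent run of Algorithm 1 with $d_k=-g_k$ and $\nu_{k,l}=\nu_k$.
\end{theorem}

\begin{proof}
By (\ref{accept}), it suffices to construct a bounded non-convergent gradient sequence with steps in $[1/5,10^6]$ and $\sum\gamma_k^2<+\infty$. We can then take $\nu_k=2^{-k}+C\gamma_k^2$.

In (\ref{model}) let $u=(\xi,r,\zeta)$, $m=4$ and
\[
h(\xi,r,\zeta)=(\zeta^2-r^6)^2+r^{10}\zeta+r^{13}\xi.
\]
Let the $w_i$ be the positive and negative coordinate vectors of $r$ and $\zeta$. We have
\[
h_\xi=r^{13},\quad h_\zeta=4\zeta(\zeta^2-r^6)+r^{10},\quad h_r=-12r^5(\zeta^2-r^6)+10r^9\zeta+13r^{12}\xi.
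\]
The run consists of stages $n=0,1,\ldots$, with scales $s=2^{-n}s_0$ and $s_0$ small. It starts from $u=0$ and $v_i^2=s_0^{14}$. The constants below are independent of $n$ and $s_0$. The estimates will show that stage $n$ stays in the region
\begin{equation}
|\xi|\leq1/5,\qquad|r|\leq5s,\qquad|\zeta|\leq100s^3.
\label{region}
\end{equation}
There, Lemma \ref{lem:modes} applies, and $h_\xi=\mathcal{O}(s^{13})$, $h_r=\mathcal{O}(s^{11})$ and $h_\zeta=\mathcal{O}(s^9)$. A mode is \emph{idle} if its target is $s^{14}$ and \emph{active} if its target is $s^5$. Since $V_{i,0}\geq cs_0^{14}$, Lemma \ref{lem:modes}(i) gives $V_{i,j}\geq cs^{14}$ throughout.

\emph{Pushes.} To push $r$ or $\zeta$ to a prescribed value at distance $\ell$, activate the appropriate mode and keep the others idle. When a round ends with that value reached or passed, perform one more round with all modes idle.

The active mode reaches its target within $\mathcal{O}(\ln(1/s))$ rounds. It then moves the coordinate by $\Theta(s^5)$ per round, which dominates all other terms. So the push lasts $\mathcal{O}(\ell s^{-5}+\ln(1/s))$ rounds and has final error $\mathcal{O}(s^5)$. In particular:
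\begin{itemize}
\item a push of $r$ lasts $\mathcal{O}(s^{-4})$ rounds, and changes $\zeta$ by $\mathcal{O}(s^5)$ and $\xi$ by $\mathcal{O}(s^9)$;
\item a push of $\zeta$ lasts $\mathcal{O}(s^{-2})$ rounds, and changes $r$ by $\mathcal{O}(s^9)$ and $\xi$ by $\mathcal{O}(s^{11})$.
\end{itemize}

\emph{Slides.} For $\varsigma\in\{-1,1\}$ put $D=\zeta-\varsigma r^3$, and call the set $|D|\leq r^4/4$ the \emph{valley} $\varsigma$. Suppose that $u$ is in this valley, that $s/2\leq|r|\leq3s$, and that all modes were idle in the previous round and remain idle. Then $\|v\|^2=\mathcal{O}(s^{14})$, and
\begin{align*}
h_\zeta&=8r^6D+r^{10}+\mathcal{O}(s^{11}),\\
\varsigma h_r&=-24r^8D+(10+13\varsigma\xi)r^{12}+\mathcal{O}(s^{13})\in[r^{12},20r^{12}].
\end{align*}
Thus each step moves $r$ by $\Theta(s^{12})$ in the direction $-\varsigma$. The iterate stays in the valley, because
\[
|D^+|\leq(1-8tr^6)\frac{r^4}{4}+tr^{10}+\mathcal{O}(s^{11})=\frac{r^4}{4}-tr^{10}+\mathcal{O}(s^{11})\leq\frac{(r^+)^4}{4}.
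\]

\emph{Stages.} Let $I_n=(-1)^n[s,2s]$. Stage $n$ begins by pushing $r$ to the midpoint of $I_n$. It then repeats the following cycle, with $\varsigma=1,-1,1,\ldots$ in turn.
\begin{itemize}
\item[(a)] Push $\zeta$ to the current value of $\varsigma r^3$. Afterwards $|D|=\mathcal{O}(s^5)$, so $u$ is in the valley $\varsigma$.
\item[(b)] Keep all modes idle until a round ends with $r$ beyond the endpoint of $I_n$ in the direction $-\varsigma$. This takes $\Theta(s^{-11})$ rounds.
\end{itemize}
During the cycles, $r$ stays within $\mathcal{O}(s^9)$ of $I_n$. Since $\xi^+=\xi-tr^{13}$, each cycle decreases $(-1)^n\xi$ by $\Theta(s^2)$. End the stage after the first cycle that leaves $(-1)^n\xi\leq-1/10$. The stage has $\mathcal{O}(s^{-2})$ cycles and $\mathcal{O}(s^{-13})$ rounds.

At its end, $|\xi|\leq1/10+\mathcal{O}(s^2)$, $|r|\leq2s+\mathcal{O}(s^9)$ and $|\zeta|\leq8s^3+\mathcal{O}(s^4)$. Together with the bounds for pushes and slides, this verifies (\ref{region}) inductively when $s_0$ is small.

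\emph{Summability.} Counting the push of $r$, the pushes of $\zeta$ and the slides, the sum of $\|v\|^2$ over stage $n$ is
\[
\mathcal{O}(s^{-4}s^5)+\mathcal{O}(s^{-2}s^{-2}s^5)+\mathcal{O}(s^{-13}s^{14})=\mathcal{O}(s).
\]
The sum of $\|\nabla h\|^2$ is $\mathcal{O}(s^{-13}s^{18})$. Since $\gamma_k^2\leq C(\|v\|^2+\|\nabla h\|^2)$, we get $\sum_k\gamma_k^2\leq C\sum_n2^{-n}s_0<+\infty$. The stages end alternately with $\xi\leq-1/10$ and $\xi\geq1/10$, so the iterates do not converge.
\end{proof}

\section{Conclusion}

For safeguarded trial steps and non-increasing sequences $\{\nu_k\}$ and $\{\mu_k\}$, condition (\ref{main}) characterizes the convergence of all bounded runs on real-analytic functions in finite dimension. For gradient directions it reduces to the summability condition long used in complexity analysis. For arbitrary gradient-related directions it requires $\sum\sqrt{\nu_k}<+\infty$.

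Two questions remain open. Our results cover the step update of \cite{GS} only when it is capped or stays bounded. Also, the cluster points in Theorem \ref{thm:burst} are saddle points. We do not know whether an arbitrary summable sequence suffices when a cluster point is a local minimizer.

\end{document}
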